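# LOWER PAINLEVÉ-KURATOWSKI CONVERGENCE FOR COMPACT SET-VALUED OPTIMIZATION PROBLEMS VIA NON-CLOSED IMPROVEMENT SETS: AN EXACT CRITERION AND ITS COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Shao and Peng proved lower Painlevé-Kuratowski convergence of the $E$-minimal point sets of a perturbed set-valued optimization problem (PSOP) when the improvement set $E$ is closed. We determine how far closedness can be weakened for problems, not necessarily convex, whose images are compact and converge in the Hausdorff distance. First, in every Banach space, we characterize the improvement sets that give lower convergence for all such problems. In $\mathbb R^d$ the conditions are that $E\cup\{0\}$ is closed, that $E$ lies in a closed convex pointed cone near the origin, and that every convergent series with terms in $E$ has a tail in $E$. Then we show that this class is complete coanalytic, and so has no Borel description, exactly when $d\ge2$. For convex $E$ the same holds exactly when $d\ge3$. Finally, for $d\ge42$ and the Pareto cone, membership is undecidable even among convex semialgebraic improvement sets.

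**Key words:** *set-valued optimization, improvement set, lower Painlevé-Kuratowski convergence, coanalytic set, undecidability*

**Mathematics Subject Classification:** *49K40, 90C29, 90C31, 03E15, 03D35*

## 1 Introduction

The objective and constraints of an optimization problem are often known only through approximations, particularly when the feasible points solve an equilibrium problem. One then needs to know whether every minimal point of the exact problem is a limit of minimal points of the approximate problems. This property is called lower Painlevé-Kuratowski convergence.

For ordering cones the subject is classical. Tanino and Sawaragi [18] obtained lower semicontinuity of nondominated sets from a domination property, which asks that every nonminimal point be dominated by a minimal one. Sterna-Karwat [17] studied semicontinuity in topological vector spaces. Attouch and Riahi [1] and Huang [8] worked with set convergence of the data, and Lucchetti and Miglierina [13] treated convex problems.

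Improvement sets, introduced by Chicco et al. [5] and developed by Gutiérrez, Jiménez and Novo [6], cover exact and approximate efficiency at once. Their stability theory was studied by Zhao and Yang [20], Oppezzi and Rossi [14], and Lalitha and Chatterjee [11]. Recent results for set optimization appear in [15, 16], and Han [7] used improvement chains to prove existence theorems. Closest to this paper is the work of Wang, Shao and Peng [19]. Without convexity of the data, they proved upper convergence of the $E$-minimal point sets of (PSOP) for open $E$ and lower convergence for closed $E$ [19, Theorems 4.3 and 5.1].

Their Example 5.1 shows that closedness of $E$ cannot simply be omitted, but its feasible sets are not closed. With compact data, lower convergence does hold for the non-closed Pareto set $\mathbb R^d_+\setminus\{0\}$, by the domination property. Which improvement sets, then, give lower convergence for all compact problems? We call them *lower stable*. The works above give sufficient conditions, and we know of no earlier characterization.

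We characterize the lower stable sets and prove two lower bounds on the complexity of any characterization. The class contains non-closed sets for which the domination property fails on arbitrarily small three-point sets. In dimension at least two it is too complicated to be described by Borel conditions. In high dimension no algorithm recognizes even its convex semialgebraic members.

Sect. 2 fixes the setting. Sect. 3 proves the characterization in Banach spaces and reduces it to a series test in $\mathbb R^d$. Sect. 4 determines the dimensions in which a Borel criterion exists. Sect. 5 proves undecidability for convex semialgebraic sets in dimension at least $42$.

## 2 Preliminaries

Let $W\ne\{0\}$ be a real Banach space and let $C\subset W$ be a closed convex pointed cone with nonempty interior. We write $B_r$ for the closed ball of radius $r$ about $0$, and $d_H$ for the Hausdorff distance. For sets $M_n$, the lower limit is $\liminf_n M_n=\{y:d(y,M_n)\to0\}$, where $d(y,\emptyset)=\infty$. The upper limit is $\limsup_nM_n=\{y:\liminf_n d(y,M_n)=0\}$. When both equal $M$, we write $M_n\xrightarrow{P.K.}M$.

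**Definition 2.1** ([5, 6])**.** An *improvement set* is a nonempty set $E\subset W$ with $0\notin E$ and $E+C=E$. For $A\subset W$, put
$$E\mathrm{Min}\,A=\{y\in A:(A-y)\cap(-E)=\emptyset\}.$$

Below, $E$ is an improvement set and $E_0=E\cup\{0\}$. A *chain* is a finite sequence $x_0,\dots,x_N$, $N\ge0$, with $x_{i+1}-x_i\in E$ for all $i<N$.

Let $X$ be a Banach space and let $f_n,f:X\rightrightarrows W$. Consider
$$(PSOP):\qquad \min\nolimits_E f_n(x)\quad\text{s.t. }x\in S_n .$$
In [19], $S_n$ is the approximate solution set of a vector quasi-equilibrium problem. As in [19, Theorem 5.1], only the convergence of these sets matters here. We assume:

- (H1) $S_n$ and $S$ are nonempty closed subsets of a fixed compact set, and $S_n\xrightarrow{P.K.}S$.
- (H2) $f_n$ and $f$ are upper semicontinuous with nonempty compact values, and $f_n(x_n)\xrightarrow{P.K.}f(x)$ whenever $x_n\to x$.
- (H3) $\bigcup_nf_n(S_n)$ is relatively compact.

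**Definition 2.2.** $E$ is *lower stable* if
$$E\mathrm{Min}\,A\subseteq\liminf_{n\to\infty}E\mathrm{Min}\,A_n \tag{2.1}$$
for all nonempty compact sets $A_n,A\subset W$ with $d_H(A_n,A)\to0$.

**Lemma 2.3.** *$E$ is lower stable if and only if $E\mathrm{Min}f(S)\subseteq\liminf_nE\mathrm{Min}f_n(S_n)$ for every (PSOP) satisfying* (H1)–(H3).

*Proof.* By (H1) and (H2), the images are compact and $f_n(S_n)\xrightarrow{P.K.}f(S)$. By (H3), they converge in the Hausdorff distance. Conversely, any $A_n,A$ as in Definition 2.2 arise from a single feasible point and the constant maps $f_n\equiv A_n$, $f\equiv A$. □

**Definition 2.4.**

(i) An *escaping sequence* is a relatively compact sequence $(z_k)$ such that $z_k-z_{k+1}\in E$ for all $k$, the origin is a cluster point, and $\operatorname{cl}\{z_k:k\ge1\}\cap E=\emptyset$.

(ii) $E$ has the *tail property* if every convergent series $\sum_ke_k$ with all $e_k\in E$ satisfies $\sum_{k\ge m}e_k\in E$ for some $m$.

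(iii) $E$ is *locally pointed* if $E\cap B_r$ lies in a closed convex pointed cone for some $r>0$.

Taking $z_m=\sum_{k\ge m}e_k$ shows that the tail property fails exactly when some escaping sequence converges to $0$.

## 3 Characterization of Lower Painlevé-Kuratowski Convergence for (PSOP)

We use the following conditions.

- (L1) $E_0$ is closed.
- (L2) For some $r>0$, every nonempty compact subset of $B_r$ has an $E$-minimal point.
- (L3) There is no escaping sequence.

The next lemma is the main step. Its idea resembles the extraction of a backward orbit near an unstable equilibrium in topological dynamics (see [3]).

**Lemma 3.1.** *Suppose that* (L1) *and* (L2) *hold and that $E$ is not lower stable. Then every ball $B_R$, $R>0$, contains an escaping sequence.*

*Proof.* After a translation and passage to a subsequence, there are compact sets $A_n\to A$ and $\delta>0$ with $0\in E\mathrm{Min}\,A$ and $B_\delta\cap E\mathrm{Min}\,A_n=\emptyset$. Put $D=-A$ and $D_n=-A_n$. Then
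$$D\cap E_0=\{0\},\qquad (a+E)\cap D_n\ne\emptyset\quad\text{for all }a\in D_n\cap B_\delta. \tag{3.1}$$
Let $\rho=\min\{\delta,r,R/2\}$. Discarding finitely many $n$, choose $y_n\in D_n\cap B_\rho$ with $y_n\to0$.

*Step 1: finite chains leave $B_\rho$.* Let $Z_n$ consist of the points $a\in D_n$ with the following property: for every $\eta>0$, some chain starts at $y_n$, stays within $\eta$ of $D_n$, and ends within $\eta$ of $a$. This set is closed and contains $y_n$. If $a\in Z_n$, $e\in E$ and $a+e\in D_n$, then appending the step $e$ shows that $a+e\in Z_n$.

If $Z_n\subset B_\rho$, then (3.1) shows that the compact set $-Z_n$ has no $E$-minimal point, contrary to (L2). Hence $Z_n$ has a point outside $B_\rho$. We obtain a chain $\Gamma_n$ that starts at $y_n$, stays within $1/n$ of $D_n$, and leaves $B_\rho$. We stop it at its first point outside $B_\rho$.

*Step 2: cutting the chains.* Put $\rho_j=\rho/j$. For fixed $j$ and large $n$, let $v_n^j$ be the last point of $\Gamma_n$ in $B_{\rho_j}$, and let $u_n^j$ be the next point. By compactness of $D$ and a diagonal argument, we may assume that $v_n^j\to v^j\in D$ and $u_n^j\to u^j\in D$ for every $j$.

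By (L1), $u^j-v^j\in E_0$. Since $v^j\to0$, every cluster point of $(u^j)$ lies in $D\cap E_0=\{0\}$. Thus $u^j\to0$. Choose $J$ such that $\|u^j\|<\rho$ for $j\ge J$.

For $j\ge J$ and large $n$, let $\Gamma_n^j$ be the part of $\Gamma_n$ from $u_n^{j+1}$ to $u_n^j$, possibly a single point. It lies in $B_\rho\setminus B_{\rho_{j+1}}$. By compactness, its points approach the set
$$D^j=\{a\in D:\rho_{j+1}\le\|a\|\le\rho\}$$
uniformly as $n\to\infty$. This set is nonempty, compact and disjoint from $E_0$, so $c_j=\operatorname{dist}(D^j,E_0)>0$.

*Step 3: joining the pieces.* Choose $\eta_j>0$ such that $3\sum_{i\ge j}\eta_i<\min\{c_j,\rho\}$ for all $j\ge J$. For each such $j$, take $\Lambda_j=\Gamma_n^j$ with $n$ so large that $\Lambda_j$ lies within $\eta_j$ of $D^j$ and its first point $p_j$ and last point $q_j$ satisfy
$$\|p_j-u^{j+1}\|\le\eta_j,\qquad\|q_j-u^j\|\le\eta_j.$$
Put $s_j=\sum_{i\ge j}(q_{i+1}-p_i)$. Then $\|s_j\|\le2\sum_{i\ge j}\eta_i$ and $p_j+s_j=q_{j+1}+s_{j+1}$. So the chain $\Lambda_{j+1}+s_{j+1}$ ends where $\Lambda_j+s_j$ begins.

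Read these chains backwards from $q_J+s_J$, listing each junction once. This gives a sequence with $z_k-z_{k+1}\in E$. The points of $\Lambda_j+s_j$ lie within $3\sum_{i\ge j}\eta_i$ of $D^j$, and hence in $B_R\setminus E_0$. The nonzero points $q_j+s_j$ tend to $0$, so the sequence is infinite and clusters at $0$.

Finally, $d(z_k,D)\to0$. The sequence is therefore relatively compact, and its cluster points lie in $D$, which misses $E$. □

**Theorem 3.2.** *An improvement set in a Banach space is lower stable if and only if it satisfies* (L1), (L2) *and* (L3).

*Proof.* Sufficiency follows from Lemma 3.1. We show that failure of any one condition contradicts (2.1).

If (L1) fails, take $e_n\in E$ with $e_n\to z\notin E_0$. Then $z\in E\mathrm{Min}\{0,z\}$, while $E\mathrm{Min}\{0,e_n\}\subseteq\{0\}$.

If (L2) fails, there are nonempty compact sets $A_n\subset B_{1/n}$ without $E$-minimal points. They converge to $\{0\}=E\mathrm{Min}\{0\}$.

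If $(z_k)$ is escaping, then $z_1\ne z_2$, so after dropping a term we may assume $z_1\ne0$. The sets $A_n=\{-z_1,\dots,-z_n\}$ converge to $A=-\operatorname{cl}\{z_k:k\ge1\}$. We have $0\in E\mathrm{Min}\,A$, but $E\mathrm{Min}\,A_n\subseteq\{-z_1\}$. □

**Remark 3.3.** Two related extensions of [19] are impossible.

(i) If (2.1) is also required for relatively compact, non-closed $A_n$, then $E$ must be closed. Indeed, $E_0$ is closed by Theorem 3.2. If $0\in\operatorname{cl}E$, then $\operatorname{int}C\subset E$. For $c\in\operatorname{int}C$, the sets $\{sc:0<s\le1/n\}$ then have no $E$-minimal points, although they converge to $\{0\}$.

(ii) Openness in [19, Theorem 4.3] is necessary even for compact data. If $z\in E$ and $z_n\to z$ with $z_n\notin E$, then $z_n\in E\mathrm{Min}\{0,z_n\}$ but $z\notin E\mathrm{Min}\{0,z\}$.

For $W=\mathbb R^d$, let $U$ be the compact set of all limits of $e_k/\|e_k\|$, where $e_k\in E$ and $e_k\to0$. Let $K_E$ be the convex cone generated by $U$.

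**Lemma 3.4.** *Let $E\subset\mathbb R^d$ be lower stable and let $v\in K_E\setminus\{0\}$. Then $sv\in E$ for arbitrarily small $s>0$.*

*Proof.* Otherwise, after rescaling $v$, the segment $[0,v]$ misses $E$. Write $v=\sum_{i=1}^p\lambda_iu_i$ with $\lambda_i>0$ and $u_i\in U$. Consider the polygonal path from $0$ that repeats the steps $\lambda_1u_1/N,\dots,\lambda_pu_p/N$ a total of $N$ times. It ends at $v$ and converges to $[0,v]$ as $N\to\infty$.

Each step $tu$, with $u=\lim e_k/\|e_k\|$ and $e_k\to0$, is approximated by $\lfloor t/\|e_k\|\rfloor$ steps equal to $e_k$. Hence there are chains $\Gamma_n$ with $d_H(\Gamma_n,[0,v])\to0$ whose last points $v_n$ tend to $v$. Now $0\in E\mathrm{Min}[-v,0]$ and $E\mathrm{Min}(-\Gamma_n)\subseteq\{-v_n\}$, contradicting (2.1). □

**Theorem 3.5.** (i) *A locally pointed improvement set in a Banach space is lower stable if and only if $E_0$ is closed and $E$ has the tail property.*

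(ii) *An improvement set in $\mathbb R^d$ is lower stable if and only if $E_0$ is closed, $E$ is locally pointed, and $E$ has the tail property.*

*Proof.* (i) Necessity follows from Theorem 3.2. For sufficiency, let $E\cap B_r\subset K$, where $K$ is a closed convex pointed cone. Every nonempty compact set has a minimal point with respect to $K$ [12]. If the set lies in $B_{r/2}$, that point is $E$-minimal. Thus (L2) holds.

If $E$ were not lower stable, Lemma 3.1 would give an escaping sequence in $B_{r/2}$. It satisfies $z_k-z_l\in K$ for $k\le l$. Any two of its cluster points therefore differ by an element of $K\cap(-K)=\{0\}$. So $z_k\to0$, contrary to the tail property.

(ii) It remains to show that a lower stable $E$ is locally pointed. This is clear if $0\notin\operatorname{cl}E$, so assume $U\ne\emptyset$. If $0\in\operatorname{conv}U$, then $\pm v\in K_E$ for some $v\ne0$. Applying Lemma 3.4 to $v$ and $-v$ shows that no segment $[0,\varepsilon v]$, $\varepsilon>0$, has an $E$-minimal point. This contradicts (L2).

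Hence some linear functional $\ell$ satisfies $\ell>1$ on $U$. All sufficiently small elements of $E$ then lie in the closed convex pointed cone $\{z:\ell(z)\ge\|z\|\}$. □

**Corollary 3.6.** (i) *Suppose that $E_0$ is closed, $E$ is locally pointed, and $(E\cap B_r)+(E\cap B_r)\subset E$ for some $r>0$. Then $E$ is lower stable.*

(ii) *Let $d\le2$, let $E\subset\mathbb R^d$ be convex with $0\in\operatorname{cl}E$, and put $K=\operatorname{cl}\operatorname{cone}E$. Then $E$ is lower stable if and only if $E_0$ is closed, $K$ is pointed, and $E_0\cap B_r=K\cap B_r$ for some $r>0$.*

*Proof.* (i) Let $\sum e_k$ converge, with $e_k\in E$. For large $m$, all sums $e_m+\dots+e_l$ lie in $B_r$, and hence in $E$ by induction on $l$. So all late tails lie in $E_0$. Two consecutive tails cannot both vanish, and the tail property follows.

(ii) Sufficiency follows from (i). If $E$ is lower stable, then $E_0=\operatorname{cl}E$ is convex, so $K_E=K$. This cone is pointed by Theorem 3.5. By Lemma 3.4, each of its at most two extreme rays meets $E$. By convexity, $E_0$ contains a neighborhood of $0$ in $K$. □

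Part (i) includes all closed improvement sets, since for them $E\cap B_r=\emptyset$ when $r$ is small. It therefore contains [19, Theorem 5.1] under (H1)–(H3), as well as the classical case $E=C\setminus\{0\}$.

**Example 3.1.** Let $C=\mathbb R^2_+$. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and right-continuous, with $\psi(x)\le x$ on $[0,1)$. Put
$$E_\psi=\{(x,y):x\ge0,\ y\ge-\psi(x)\}\setminus\{0\}. \tag{3.2}$$
This is a locally pointed improvement set, and $E_\psi\cup\{0\}$ is closed. For $\psi(x)=x^2$ and $\psi(x)=x^2/4$, it is lower stable by Corollary 3.6(i).

Now let $\psi(0)=0$ and $\psi=4^{-i}$ on $[2^{-i},2^{1-i})$ for $i\in\mathbb Z$. The resulting set lies between the previous two. The points $e_k=(4^{-k},-16^{-k})$ belong to it, but none of the tails $(\frac43 4^{-m},-\frac{16}{15}16^{-m})$ does. So it is not lower stable.

## 4 Nonexistence of a Borel Criterion

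The tail property quantifies over all series in $E$. We now show that, in general, it cannot be replaced by a Borel condition on $E$.

Let $\mathcal F_d$ be the space of closed subsets of $\mathbb R^d$ with its standard Effros Borel structure, generated by the sets $\{F:F\cap V\ne\emptyset\}$ with $V$ open. Fix $C\subset\mathbb R^d$. By (L1), we may define subsets of $\mathcal F_d$ by
$$\mathcal L_d=\{E_0:E\text{ is lower stable}\},\qquad \mathcal L_d^{c}=\{E_0:E\text{ is convex and lower stable}\}.$$

A set is *analytic* if it is the projection of a Borel set along a Polish space, and *coanalytic* if its complement is analytic. A coanalytic set is *complete* if every coanalytic subset of a Polish space is its preimage under a Borel map. Such a set is neither Borel nor analytic.

A *tree* is a set of finite sequences of positive integers that is closed under taking initial segments. It is *well-founded* if it has no infinite branch. We use two classical facts.

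- The well-founded trees form a complete coanalytic subset of the space of trees [10, Theorem 27.1].
- A Borel subset of $\mathcal F_d\times\mathbb R^m$ whose sections in $\mathbb R^m$ are $\sigma$-compact has a Borel projection to $\mathcal F_d$ [10, Theorem 18.18].

Enumerate the finite sequences as $\omega_1,\omega_2,\dots$, with each sequence preceding its proper extensions.

**Lemma 4.1.** *Let $C=\mathbb R^2_+$. There is a Borel map $T\mapsto F_T\in\mathcal F_2$ on the space of trees such that $0\in F_T$, the set $F_T\setminus\{0\}$ is an improvement set, and this set is lower stable exactly when $T$ is well-founded.*

*Proof.* Write $i\to j$ if $\omega_j\in T$ and $\omega_j$ extends $\omega_i$ by one entry. For $x\ge0$, let
$$I(x)=\{i\in\mathbb Z:\lfloor2^ix\rfloor-2\lfloor2^{i-1}x\rfloor=1\}$$
be the set of positions of the ones in its binary expansion. Define
$$\varphi(x)=\sum_{i\in I(x)}4^{-i}=\frac12\sum_{i\in\mathbb Z}4^{-i}\lfloor2^ix\rfloor .$$
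The second expression shows that $\varphi$ is nondecreasing, right-continuous and superadditive. It also shows that if $\varphi(a+b)-\varphi(a)-\varphi(b)<4^{-j}/2$, then $\lfloor2^i(a+b)\rfloor=\lfloor2^ia\rfloor+\lfloor2^ib\rfloor$ for all $i\le j$. In that case,
$$\text{on the positions }i\le j,\quad I(a+b)\text{ is the disjoint union of }I(a)\text{ and }I(b). \tag{4.1}$$

Put $\delta(x)=4^{-j-1}$ if $I(x)$ has two smallest elements $i<j$ and they satisfy $i\to j$. Otherwise put $\delta(x)=0$. Let $\psi=\varphi-\delta$.

We check that $\psi$ is nondecreasing. Let $x'<x$. If $\delta(x)=0$, then $\psi(x')\le\varphi(x')\le\psi(x)$. Suppose $\delta(x)=4^{-j-1}$. If $\lfloor2^jx'\rfloor=\lfloor2^jx\rfloor$, then $\delta(x')=\delta(x)$. If not, then $\varphi(x)-\varphi(x')\ge4^{-j}/2>\delta(x)$. In both cases $\psi(x')\le\psi(x)$.

Where $\delta(x)>0$, the function $\delta$ is constant on a right neighborhood of $x$. Where $\delta(x)=0$, we have $\varphi(x)\le\psi(x')\le\varphi(x')$ for $x'>x$. So $\psi$ is right-continuous. Also $0\le\psi(x)\le x$ on $[0,1)$.

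Let $F_T=E_\psi\cup\{0\}$, with $E_\psi$ as in (3.2). Since $F_T+C=F_T$, the rational points of $F_T$ are dense in it. For each $z$, the set $\{T:z\in F_T\}$ is closed. Hence $T\mapsto F_T$ is Borel. By Theorem 3.5, it remains to examine the tail property.

Suppose that $T$ has an infinite branch $i_1\to i_2\to\cdots$. Then $e_k=(2^{-i_k},-4^{-i_k})\in E_\psi$. The branch omits infinitely many positive indices, so $x=\sum_{k\ge m}2^{-i_k}$ has $I(x)=\{i_k:k\ge m\}$. The corresponding tail is $(x,-\varphi(x))$, and it lies outside $E_\psi$ because $\delta(x)>0$.

Conversely, suppose that a convergent series with terms $(a_k,b_k)\in E_\psi$ has all its tails $(x_k,y_k)$ outside $E_\psi$. By local pointedness, the late tails are nonzero, and we discard the others. Then
$$\psi(x_k)<-y_k\le\sum_{l\ge k}\psi(a_l)\le\psi(a_k)+\varphi(x_{k+1}).$$
Since $x_k=a_k+x_{k+1}$, this gives
$$0\le\varphi(x_k)-\varphi(a_k)-\varphi(x_{k+1})<\delta(x_k)-\delta(a_k). \tag{4.2}$$
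So the two smallest elements $i<j$ of $I(x_k)$ exist and satisfy $i\to j$, and (4.1) applies to $a_k$ and $x_{k+1}$. If both $i$ and $j$ belonged to $I(a_k)$, then $\delta(a_k)=\delta(x_k)$, contrary to (4.2). Therefore $\min I(x_{k+1})\in\{i,j\}$.

At each step, then, $\min I(x_k)$ either stays fixed or follows an arrow. Since $x_k\to0$, it follows infinitely many arrows, and $T$ has an infinite branch. □

**Example 4.1.** Let $T$ consist of all sequences of length at most two. The set $E=F_T\setminus\{0\}$ is lower stable and not closed. For $i\to j$, put $e=(2^{-i},-4^{-i})$ and $e'=(2^{-j},-4^{-j})$. Then $e,e'\in E$ but $e+e'\notin E$. The only $E$-minimal point of $\{0,e,e+e'\}$ is $0$, and it does not dominate $e+e'$. As $i$ can be arbitrarily large, transitivity and the domination property both fail in every neighborhood of the origin.

Our convex examples are obtained by cutting a cone with half-spaces.

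**Lemma 4.2.** *Let $K\supset C$ be a closed convex pointed cone in $\mathbb R^d$. Let $(n_\sigma)_{\sigma\in\Sigma}$ be linear functionals that are nonpositive on $C$, and let $m_\sigma>0$. Put*
$$E=\{z\in K\setminus\{0\}:n_\sigma(z)\le m_\sigma\text{ for all }\sigma\in\Sigma\}.$$
*Then $E$ is a convex, locally pointed improvement set, and $E_0$ is closed. If $E$ is not lower stable, there are $z_k\in K$ and $\sigma_k\in\Sigma$ with*
$$z_k\to0,\qquad z_k-z_{k+1}\in K,\qquad n_{\sigma_k}(z_k)>m_{\sigma_k},\qquad n_{\sigma_k}(z_{k+1})>0. \tag{4.3}$$

*Proof.* The set $E_0$ is closed and convex, contains $C$, and satisfies $E_0+C=E_0$. Since $K$ is pointed, removing $0$ preserves convexity and invariance under $C$.

If $E$ is not lower stable, Theorem 3.5 gives a series in $E$ whose tails $z_k$ lie outside $E$. These tails belong to $K\setminus\{0\}$, so each violates some inequality, indexed by $\sigma_k$. The term $z_k-z_{k+1}$ satisfies that inequality. Hence $n_{\sigma_k}(z_{k+1})>0$. □

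**Lemma 4.3.** *For $d\ge3$ and any $C\subset\mathbb R^d$, there is a Borel map $T\mapsto F_T\in\mathcal F_d$ with the properties in Lemma 4.1 and with every $F_T\setminus\{0\}$ convex.*

*Proof.* Choose coordinates $(u,s)\in\mathbb R^{d-1}\times\mathbb R$ in which $C\subset\{2\|u\|\le s\}$, and put $K=\{\|u\|\le s\}$. For every finite sequence $\sigma$, choose a unit vector $w_\sigma\in\mathbb R^{d-1}$ and a number $\gamma_\sigma\in(1/2,1)$. They define caps on the unit sphere,
$$V_\sigma=\{\theta:\langle\theta,w_\sigma\rangle>\gamma_\sigma\},\qquad V'_\sigma=\{\theta:\langle\theta,w_\sigma\rangle>(1+\gamma_\sigma)/2\}.$$
We require that $\gamma_{\omega_i}\to1$, and that the caps $V_\tau$ of the one-entry extensions $\tau$ of $\sigma$ have pairwise disjoint closures inside $V'_\sigma$. This can be arranged by induction on the length $|\sigma|$, because the sphere has positive dimension.

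Apply Lemma 4.2 with $\Sigma=T$ and
$$n_\sigma(u,s)=\langle u,w_\sigma\rangle-\gamma_\sigma s,\qquad m_\sigma=2^{-|\sigma|}(1-\gamma_\sigma).$$
Call the resulting set $E$ and put $F_T=E_0$. The map $T\mapsto F_T$ is Borel for the same reason as in Lemma 4.1. If $z\in\operatorname{int}K$, then $n_\sigma(z)>0$ for only finitely many $\sigma$, so small positive multiples of $z$ lie in $E$. Thus $K_E=K$.

Suppose that $T$ has an infinite branch. By compactness, some $\theta$ lies in $V'_\sigma$ for all $\sigma$ on the branch. For $v=(\theta,1)$ and any $s>0$, we have
$$n_\sigma(sv)>s(1-\gamma_\sigma)/2>m_\sigma$$
far enough along the branch. The ray through $v$ therefore misses $E$, and $E$ is not lower stable by Lemma 3.4.

Conversely, suppose that $E$ is not lower stable, and take sequences satisfying (4.3). If $(u,s)\in K$ and $n_\sigma(u,s)>0$, then $u\ne0$ and $u/\|u\|\in V_\sigma$. Applying this to $z_{k+1}$ shows that $V_{\sigma_k}\cap V_{\sigma_{k+1}}\ne\emptyset$. Hence one of $\sigma_k,\sigma_{k+1}$ extends the other. Since $z_k\to0$, each sequence occurs only finitely often among the $\sigma_k$.

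Suppose that all late $\sigma_k$ extend $\tau$, as they do when $\tau$ is empty. Eventually they extend $\tau$ properly. Because consecutive ones are comparable, they then all extend the same one-entry extension of $\tau$. Induction gives an infinite branch of $T$. □

**Theorem 4.4.** *Let $C\subset\mathbb R^d$ be any closed convex pointed cone with nonempty interior.*

(i) *$\mathcal L_d$ is Borel for $d=1$ and complete coanalytic for $d\ge2$.*

(ii) *$\mathcal L_d^c$ is Borel for $d\le2$ and complete coanalytic for $d\ge3$.*

*Proof.* Consider $F\in\mathcal F_d$ with $0\in F\ne\{0\}$, and put $E=F\setminus\{0\}$. The relation $z\in F$ is Borel in $(F,z)$. For fixed $F$, the witnesses to the failure of $E+C\subset E$, or of convexity of $E$, form a $\sigma$-compact set. So both properties are Borel.

Local pointedness is Borel, because it says that $F\cap B_r\subset\{z:\ell(z)\ge\|z\|\}$ for some rational $r>0$ and rational $\ell$. Failure of the tail property is the projection of a Borel subset of $\mathcal F_d\times(\mathbb R^d)^{\mathbb N}$. By Theorem 3.5, both classes are coanalytic. Completeness follows from Lemmas 4.1 and 4.3, since every admissible cone in the plane is linearly equivalent to $\mathbb R^2_+$.

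Let $d\le2$ and let $E=F\setminus\{0\}$ be a convex improvement set. By Corollary 3.6, $E$ is lower stable exactly when it is locally pointed and $2(F\cap B_r)\subset F$ for some rational $r>0$. The last condition is Borel by the same argument with $\sigma$-compact sections. Finally, every improvement set in $\mathbb R$ is convex. □

**Remark 4.5.** Theorem 4.4 also limits criteria that ask for an auxiliary object, such as a cone or a continuous scalarizing function. If the object ranges over a Polish space and its relation to $E_0$ is Borel, the criterion defines an analytic class. Every sufficient condition of this kind therefore misses a lower stable set when $d\ge2$, and a convex one when $d\ge3$.

## 5 Undecidability for Convex Semialgebraic Improvement Sets

The examples of Sect. 4 contain infinitely much information. We now prove a lower bound for sets with a finite description. Undecidable stability questions are familiar in dynamics (see, e.g., [4]). Here the dynamics will be encoded in the boundary of one convex set.

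We use Matiyasevich's nine unknowns theorem [9]: no algorithm decides whether a given $p\in\mathbb Z[x_1,\dots,x_9]$ has a zero in positive integers. We also use effective quantifier elimination over the reals [2].

**Theorem 5.1.** *Let $d\ge42$ and $C=\mathbb R^d_+$. From $p\in\mathbb Z[x_1,\dots,x_9]$ one can compute a Boolean combination of polynomial inequalities with integer coefficients that defines a convex improvement set $E_p\subset\mathbb R^d$ such that*
$$E_p\text{ is lower stable}\iff p\text{ has no zero in positive integers}.$$
*Consequently, lower stability of convex semialgebraic improvement sets in $\mathbb R^d$ is undecidable.*

*Proof.* We treat $d=42$. For larger $d$, multiply the cones below by $\mathbb R_+^{d-42}$ and let all functionals ignore the new coordinates.

*Step 1: construction.* A *state* is a point $a=(t,x,y)\in\mathbb R\times\mathbb R^9\times\mathbb R^9$ with
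$$0<t\le\tfrac12,\qquad p(x)=0,\qquad 0\le y_i\le x_i-1\quad(i=1,\dots,9).$$
We write $t(a)$ for its first coordinate. For states $a,a'$, write $a\to a'$ if
$$t'=t^2,\qquad x'=x,\qquad y_i'\in\{y_i+1,\ y_i+1-x_i\}\quad(i=1,\dots,9).$$
Let $\Sigma$ be the set of pairs $\sigma=(a^1,a^2)$ with $a^1\to a^2$ or $a^2\to a^1$. Put $\tau_\sigma=\min\{t(a^1),t(a^2)\}$. The other of these two numbers is $\sqrt{\tau_\sigma}$.

Consider the closed convex pointed cone
$$L=\{(\mu,v,w)\in\mathbb R\times\mathbb R^{19}\times\mathbb R:\mu,w\ge0,\ \|v\|^2\le\mu w\}.$$
We use the standard paraboloid lifting $\hat a=(1,a,\|a\|^2)\in L$ and the linear functionals
$$q_a(\mu,v,w)=w-2\langle a,v\rangle+\mu\|a\|^2 .$$
They are nonnegative on $L$ and satisfy
$$q_a(\hat b)=\|a-b\|^2,\qquad q_a(\mu,v,w)\ge\mu\|a-v/\mu\|^2\quad\text{on }L\cap\{\mu>0\}. \tag{5.1}$$

Let $K=L\times L\subset\mathbb R^{42}$. For $z=(z^1,z^2)$ with $z^h=(\mu^h,v^h,w^h)$, and for $\sigma=(a^1,a^2)\in\Sigma$, put
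$$\mu(z)=\mu^1+\mu^2,\qquad q_\sigma(z)=q_{a^1}(z^1)+q_{a^2}(z^2),$$
$$n_\sigma=\mu-\tau_\sigma^{-4}q_\sigma,\qquad m_\sigma=\tau_\sigma^5 .$$

On the cone $L'=\{(\mu,v,w):(\mu,v,w-\mu)\in L\}\subset L$ we have $q_a\ge\mu$. So all $n_\sigma$ are nonpositive on $L'\times L'$. This cone has nonempty interior, so it contains a cone $C$ generated by a rational basis, independent of $p$. A fixed rational change of coordinates turns $C$ into $\mathbb R^{42}_+$.

Let $E_p$ be the set given by Lemma 4.2. Its definition is a first-order formula over the reals, so quantifier elimination computes the required description.

*Step 2: an integer zero destroys the tail property.* Let $x$ be a zero of $p$ in positive integers. For $j\ge0$, let $a_j=(t_j,x,y_j)$, where $t_j=2^{-2^j}$ and the $i$th coordinate of $y_j$ is the remainder of $j$ modulo $x_i$. Then $a_j\to a_{j+1}$, and $\Delta=\sup_{j,l}\|a_j-a_l\|^2$ is finite.

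Put $\alpha_j=(\hat a_j,0)$ for even $j$ and $\alpha_j=(0,\hat a_j)$ for odd $j$. If $n_\sigma(\alpha_j)>0$, then (5.1) shows that $a_j$ is within $\tau_\sigma^2$ of a state in $\sigma$. Hence $t_j\le2\sqrt{\tau_\sigma}$ and $m_\sigma\ge(t_j/2)^{10}$. Since also $n_\sigma(\alpha_j)\le1$, we get
$$s\alpha_j\in E_p\quad\text{for }0<s\le(t_j/2)^{10}. \tag{5.2}$$

Let $\zeta_j=\sum_{l\ge j}2t_l^5\alpha_l$, so that $\zeta_j\to0$. Let $\sigma$ consist of $a_j$ and $a_{j+1}$, with the even-indexed state first, and write $\tau=\tau_\sigma=t_{j+1}$. Then $n_\sigma(\alpha_j)=n_\sigma(\alpha_{j+1})=1$, and $n_\sigma(\alpha_l)\ge-\Delta\tau^{-4}$ for every $l$. As $\sum_{l\ge j+2}2t_l^5\le4\tau^{10}$, for large $j$ we obtain
$$n_\sigma(\zeta_{j+1})\ge2\tau^5-4\Delta\tau^6>m_\sigma .$$
The whole segment $[\zeta_{j+1},\zeta_j]$, whose direction is $\alpha_j$, therefore misses $E_p$. By (5.2), it can be divided into finitely many steps belonging to $E_p$. Listing the steps of all late segments in order gives a convergent series with no tail in $E_p$. Thus $E_p$ is not lower stable.

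*Step 3: instability gives an approximate trajectory.* Suppose that $E_p$ is not lower stable, and take $z_k,\sigma_k$ as in (4.3). Write $\mu_k=\mu(z_k)$ and $\tau_k=\tau_{\sigma_k}$. Then
$$\mu_k>\tau_k^5,\qquad q_{\sigma_k}(z_k)<\tau_k^4\mu_k,\qquad q_{\sigma_k}(z_{k+1})<\tau_k^4\mu_{k+1}. \tag{5.3}$$
Moreover, $\mu_k$ is nonincreasing and tends to $0$, and $q_\sigma(z_k)$ is nonincreasing for each fixed $\sigma$.

Call $\sigma=(a^1,a^2)$ and $\sigma'=(b^1,b^2)$ *linked* if some $z\in K$ with $\mu(z)>0$ satisfies
$$q_\sigma(z)\le2\tau_\sigma^4\mu(z),\qquad q_{\sigma'}(z)\le2\tau_{\sigma'}^4\mu(z).$$
For such a $z$, choose $h\in\{1,2\}$ with $\mu^h\ge\mu(z)/2$. By (5.1), the point $v^h/\mu^h$ is within $2\tau_\sigma^2$ of $a^h$ and within $2\tau_{\sigma'}^2$ of $b^h$. So linked pairs contain states satisfying
$$\|a^h-b^h\|\le4\max\{t(a^h),t(b^h)\}^2. \tag{5.4}$$

Put $k_1=1$, and let $k_{\nu+1}$ be the first index $k$ with $\mu_k<\mu_{k_\nu}/2$. For $k=k_{\nu+1}-1$ we have
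$$q_{\sigma_{k_\nu}}(z_k)\le q_{\sigma_{k_\nu}}(z_{k_\nu})<\tau_{k_\nu}^4\mu_{k_\nu}\le2\tau_{k_\nu}^4\mu_k .$$
Together with (5.3), this shows that $z_k$ links $\sigma_{k_\nu}$ to $\sigma_k$, and that $z_{k+1}$ links $\sigma_k$ to $\sigma_{k_{\nu+1}}$. Thus consecutive members of
$$\sigma_{k_1},\ \sigma_{k_2-1},\ \sigma_{k_2},\ \sigma_{k_3-1},\ \sigma_{k_3},\dots$$
are linked. By (5.3), the states in $\sigma_{k_\nu}$ and $\sigma_{k_{\nu+1}-1}$ have first coordinate at most $(2^{1-\nu}\mu_1)^{1/10}$.

For each link in turn, list the two states given by (5.4). This produces states $\xi_l=(t_l,x_l,y_l)$ with $t_l=O(\kappa^l)$ for some $\kappa\in(0,1)$. Each step can be assigned one of two types:

- (a) $\xi_l\to\xi_{l+1}$ or $\xi_{l+1}\to\xi_l$;
- (b) $\|\xi_{l+1}-\xi_l\|\le4\max\{t_l,t_{l+1}\}^2$.

*Step 4: the trajectory gives an integer zero.* The vector $x_l$ is unchanged in steps of type (a) and changes by $O(\kappa^l)$ in steps of type (b). Hence $x_l=x^*+O(\kappa^l)$ for some $x^*$ with $p(x^*)=0$ and all $x_i^*\ge1$.

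Put $M_1=0$. Let $M_{l+1}-M_l$ be $1$ for a forward step of type (a), $-1$ for a backward step of type (a), and $0$ for a step of type (b). The quantity
$$\log_2\log_2(1/t_l)-M_l$$
is unchanged in steps of type (a). In steps of type (b), we have $t_{l+1}/t_l=1+O(\kappa^l)$, so it changes by $O(\kappa^l)$. It is therefore bounded. Since $t_l\to0$, it follows that $M_l\to\infty$. As $|M_{l+1}-M_l|\le1$, the sequence $M_l$ takes every positive integer value.

Fix $i$ and put $\chi=x_i^*$. In every step, the increment of $(y_l)_i-M_l$ lies within $O(\kappa^l)$ of $\{0,\chi,-\chi\}$. So $(y_l)_i-M_l$ converges in the circle $\mathbb R/\chi\mathbb Z$, say to $c$. Since $0\le(y_l)_i\le\chi-1+o(1)$, all cluster points of the sequence $(c+M)_{M\ge1}$ in this circle lie in the arc $[0,\chi-1]$.

If $\chi$ is irrational, these cluster points fill the circle. If $\chi=r/s$ in lowest terms with $s\ge2$, they are equally spaced at distance $1/s\le1/2$. In either case one of them lies in the complementary open arc $(\chi-1,\chi)$, which has length one. This contradiction shows that $\chi$ is an integer. Hence $x^*$ is a zero of $p$ in positive integers. □

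**Remark 5.2.** The polynomials having a zero in positive integers can be listed by an algorithm, so those having none cannot. Thus any sufficient condition for lower stability that is verified by finite, mechanically checkable certificates misses some lower stable $E_p$. We do not claim that the dimension $42$ is optimal.
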